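# Least Fixpoints in Second-Order Hyperproperties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least fixpoint fragment of Hyper²LTL specifies sets of traces by closure rules. We determine which sets these rules define. On finite-state systems, they define exactly the computable unions of existential HyperQPTL queries, uniformly in the system and without auxiliary propositions. On arbitrary sets of traces, this characterization fails. The fragment expresses every hypersafety property with recursively enumerable bad prefixes, but no fixpoint over a finite-state system maps every trace to the set of its stutterings. We also show that an equivalence relation on traces is a restriction of the common-knowledge relation of a finite two-agent system, with additional propositions, iff it is a computable union of ω-regular safety relations. Finally, for parameter-free fixpoints, we determine all possible gaps between a fixpoint and the intersection of its ω-regular inductive invariants.

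## 1 Introduction

Hyperproperties [8] are requirements on the set of all executions of a system. Many of them compare a fixed number of traces and can be written in HyperLTL [7]. Others, such as common knowledge, depend on chains of traces of unbounded length. To specify these, Beutner, Finkbeiner, Frenkel, and Metzger introduced Hyper²LTL, which quantifies over sets of traces [4]. Their model-checking algorithm targets the *least fixpoint fragment*, where each set is generated by closure rules. For example, if $\sim_1$ and $\sim_2$ denote indistinguishability for two agents and $\mathfrak S$ is the set of system traces, the common-knowledge set of $\pi$ is the least $X$ such that

$$\pi\in X\ \land\ \forall\pi'\in X.\,\forall\pi''\in\mathfrak S.\ (\pi'\sim_1\pi''\lor\pi'\sim_2\pi'')\rightarrow\pi''\in X .$$

The algorithm approximates such a set from below by iterating the rules, which yields one Büchi automaton per round. It approximates the set from above by ω-regular inductive invariants.

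The complexity of this fragment is known: model checking is equivalent to truth in second-order arithmetic [12]. This does not tell us *which sets of traces are least fixpoints*. The iteration gives a necessary condition. On a finite-state system, a fixpoint is the union of a computable sequence of ω-regular languages. There are reasons to expect further conditions. A formula has finitely many rules, whereas the automata in such a sequence may be unrelated. Moreover, each derived fact is a single trace, which has no room for both an arbitrary input and a computation on it.

In this paper, we show that there is no further condition. More generally, on finite-state systems, least fixpoints define exactly the computable disjunctions

$$\bigvee_{i\in\mathbb N}\ \exists\pi_1\in\mathfrak S\ldots\exists\pi_{m_i}\in\mathfrak S.\ \psi_i$$

with ω-regular bodies $\psi_i$, which may mention free trace variables (Theorem 1). One finite set of rules works for all finite-state systems, even if the numbers $m_i$ are unbounded. The proof splits a run of an automaton into checks that each read only three bit sequences, and carries out all checks in one universal fixpoint. Uniformization then lets us inspect the system traces one at a time. The finite-state assumption cannot be dropped (Proposition 1).

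We use these tools to characterize the formulas with only universal trace quantifiers (Corollary 1) and the equivalence relations that two agents can realize as common knowledge (Theorem 2). We also find that the stuttering relation, on which the encoding of asynchronous hyperproperties in [4] relies, is not a least fixpoint (Proposition 2). Lastly, we characterize the pairs of limits that iteration and regular invariants can have on a parameter-free fixpoint (Theorem 3).

## 2 Preliminaries

Let $\mathrm{AP}$ be a finite nonempty set of propositions and $\Sigma:=2^{\mathrm{AP}}$. We fix two distinct letters of $\Sigma$, written $0$ and $1$. A *lasso* is an ultimately periodic trace. An infinite word *avoids* a set $F$ of finite words if it has no factor in $F$. We write $\mathit{Traces}(\mathcal T)$ for the traces of a transition system $\mathcal T$. As in [4], systems have no fairness conditions.

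*Automata.* A relation on infinite words is *regular* if a nondeterministic Büchi automaton (NBA) accepts exactly the pointwise zippings of its tuples. Regular relations are effectively closed under Boolean operations and projection, and their emptiness is decidable. Every nonempty one contains a tuple of lassos [5]. Reading all components in groups of $K$ letters preserves regularity effectively, in both directions.

A *safety* relation is a topologically closed one. From an NBA for a safety language, we can compute an equivalent NBA in which all states are accepting. The regular safety languages are exactly the trace sets of finite-state systems.

We use the *uniformization theorem* [20]: every regular relation $R(\bar x,\bar y)$ has a regular subrelation that relates each $\bar x$ in the domain of $R$ to exactly one $\bar y$.

A sequence of regular relations is *computable* if an NBA for its $i$th member can be computed from $i$. We call the union of such a sequence *enumerable*.

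*The least fixpoint fragment.* The variable $\mathfrak S$ denotes the set of system traces, and $\mathfrak A$ denotes $\Sigma^\omega$. A *fixpoint definition* $D$ has trace parameters $\bar p=p_1,\dots,p_l$, set variables $Y_1,\dots,Y_k$, and finitely many *rules*

$$t_1\in X_1,\ \dots,\ t_n\in X_n,\ \psi(\bar p,t_1,\dots,t_n)\ \Rightarrow\ t_M\in Y_j .$$

Here $X_1,\dots,X_n\in\{\mathfrak S,\mathfrak A,Y_1,\dots,Y_j\}$, $1\le M\le n$, and the *guard* $\psi$ is a quantifier-free HyperLTL formula [4, Sect. 5.1]. Each $Y_j$ is the least set that satisfies its rules. For $S\subseteq\Sigma^\omega$, the *value* $D(S)$ is the set of all $(\bar p,t)$ with $t\in Y_k$ when $\mathfrak S=S$. A formula of the fragment interleaves such definitions with trace quantifiers and ends in a quantifier-free body.

We omit premises $t\in\mathfrak A$ and allow every regular relation as a guard. To obtain an equivalent rule in the original syntax, add variables over $\mathfrak A$ that spell out a run of an NBA, and let $\psi$ state that it is an accepting run.

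*Queries.* An *existential query* $Q$ of arity $h$ consists of a number $m\ge0$ and a regular relation $R$ of arity $h+m$. Its value is

$$Q(S):=\{\bar x\mid\exists\bar s\in S^m.\ (\bar x,\bar s)\in R\}.$$

These are the HyperQPTL formulas that consist of existential trace quantifiers followed by a QPTL body.

## 3 A Universal Fixpoint

In this section, we construct one fixpoint $U\subseteq\Sigma^\omega$ from which every enumerable relation can be recovered by a single rule.

### 3.1 Local Certificates

We view a word $x$ over $\{0,1\}^\kappa$ as $\kappa$ bit sequences $x_1,\dots,x_\kappa$, called *tracks*. Let $d:=\kappa+2$. A *certificate* for $x$ is a word

$$z=(x_1,\dots,x_\kappa,\ y_0,\dots,y_{d-1},\ f,\ \tau)$$

with $2\kappa+4$ tracks such that $y_0(0)=\tau(0)=1$. It is *fair* if $f$ contains infinitely many ones. For track numbers $a,b$, let $z_{ab}$ be the zipping of $\tau$ with the $a$th and $b$th tracks of $z$. The alphabet of $z_{ab}$ is $\{0,1\}^3$, regardless of $\kappa$.

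**Lemma 1.** *From an NBA $\mathcal A$ over $\{0,1\}^\kappa$, we can compute finite sets $F_{ab}$ of nonempty words such that $\mathcal A$ accepts $x$ iff $x$ has a fair certificate $z$ in which every $z_{ab}$ avoids $F_{ab}$. If all states of $\mathcal A$ are accepting, the equivalence also holds without fairness.*

*Proof.* We may assume that the states are $0,\dots,n-1$ and that $0$ is the only initial state. Let $\mathit{code}(q):=0^q10^{n-1-q}$ and $P:=dn$. *Block $j$* is the interval $[jn,(j+1)n)$. *Record $j$* is the content of track $y_{j\bmod d}$ on $[jn,jn+P)$, read as $d$ fields of $n$ bits. Records on the same track do not overlap. We impose the following conditions.

1. $\tau=(10^{P-1})^\omega$.
2. Record $j$ has the form $\mathit{code}(q_j)\,\mathit{code}(q_j')\,w_{j,1}\cdots w_{j,\kappa}$, and $\mathcal A$ has a path from $q_j$ to $q'_j$ on the zipping of $w_{j,1},\dots,w_{j,\kappa}$. If $f$ has a one in block $j$, some such path visits an accepting state.
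3. For $1\le a\le\kappa$, field $a+2$ of record $j$ equals the content of $x_a$ on block $j$.
4. The second field of record $j$ equals the first field of record $j+1$.

If a certificate meets these conditions, then $q_0=0$ and the paths join to a run on $x$. This run is accepting if the certificate is fair or if all states are accepting. Conversely, an accepting run determines the records. Marking its accepting positions on $f$ gives a fair certificate.

It remains to express the conditions by forbidden factors. Since $\tau(0)=1$, we enforce condition 1 by forbidding all factors of length $P+1$ whose $\tau$-track starts with $1$ and differs from $10^{P-1}1$.

Now write $j=md+r$ with $0\le r<d$. Each instance of conditions 2–4 reads two tracks, and only within $[mP,mP+2P)$. The tracks and the test on this window do not depend on $m$. By condition 1, these windows are exactly the factors of length $2P$ whose $\tau$-track starts with $1$. We forbid those that fail the test. ∎

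### 3.2 Trace Machines

A *trace machine* is a deterministic counter machine with a read-only input $z\in\Delta^\omega$ and a scratch track $\sigma\in\{0,1\}^\omega$. Counters range over $\mathbb N\cup\{\infty\}$, with $\infty\pm1=\infty$. In addition to increments, decrements, and zero tests, there are three kinds of instructions:

- $\mathsf{fill}$ sets $\sigma:=1^\omega$.
- $\mathsf{match}_\alpha$, for $\alpha\in\Delta$, replaces $\sigma$ by $\sigma'$, where $\sigma'(j)=1$ iff $z(j)=\alpha$ and $\sigma(j+1)=1$.
- $\mathsf{check}$ continues if $\sigma=0^\omega$. Otherwise, the configuration has no successor.

The machine accepts by reaching a designated state, in which it stops.

We write a configuration as an infinite word over a finite alphabet $\Gamma$. It consists of $z$, $\sigma$, the control state repeated at every position, and a track $1^c0^\omega$ for each counter value $c$ (or $1^\omega$ for $\infty$). The configurations, the accepting configurations, and the graph of the partial successor function $\mathit{step}$ are then regular safety relations. Let $\mathit{init}(e,i,z)$ be the configuration with the initial state, input $z$, values $e$ and $i$ in the first two counters, and zeros elsewhere.

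A *pattern program* is an index $e$ of a total computable function that maps each $i\in\mathbb N$ to a finite set $F_e(i)\subseteq\Delta^+$.

**Lemma 2.** *For every alphabet $\Delta$, there is a trace machine $\mathcal M_\Delta$ such that, for every pattern program $e$:*

1. *$\mathcal M_\Delta$ accepts from $\mathit{init}(e,i,z)$ iff $i<\infty$ and $z$ avoids $F_e(i)$;*
2. *for $i<\infty$, the length of this computation has a finite bound independent of $z$.*

*Proof.* The machine first moves $i$ into another counter, one unit at a time, which does not terminate if $i=\infty$. It then computes $F_e(i)$ on its counters [17]. For each $\alpha_1\cdots\alpha_m\in F_e(i)$, it executes

$$\mathsf{fill};\ \mathsf{match}_{\alpha_m};\ \dots;\ \mathsf{match}_{\alpha_1};\ \mathsf{check}.$$

Just before the check, $\sigma(j)=1$ iff $\alpha_1\cdots\alpha_m$ occurs in $z$ at position $j$. The machine accepts if all checks succeed. Until a check fails, the sequence of instructions depends only on $e$ and $i$. ∎

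### 3.3 Enumerable Guards

Let $\mathcal M$ be the machine for $\Delta=\{0,1\}^3$. Fix $K$ and an injection $\mathit{enc}:\Gamma\to\Sigma^K$, and extend it to infinite words. Define

$$U:=\{\mathit{enc}(c)\mid\mathcal M\text{ accepts from }c\}.$$

This is the least set $Y_1$ that satisfies the following two rules, whose guards are regular:

$$c\text{ is accepting}\ \Rightarrow\ \mathit{enc}(c)\in Y_1,\qquad\quad \mathit{enc}(\mathit{step}(c))\in Y_1\ \Rightarrow\ \mathit{enc}(c)\in Y_1. \tag{U}$$

We represent $i\in\mathbb N$ by the *numeral* $\underline i:=1^{Ki}0^\omega$.

**Lemma 3.** *Let $(R_i)$ be a computable sequence of regular relations of arity $h\ge1$. There is a regular relation $G$, whose first component is always a numeral, such that*

$$\bar x\in R_i\quad\text{iff}\quad G(\underline i,\bar x,\bar u)\text{ for some tuple }\bar u\text{ of traces in }U.$$

*Moreover, whenever $G(\underline i,\bar x,\bar u)$ holds, each trace in $\bar u$ has the form $\mathit{enc}(\mathit{init}(e,i,z))$, with $e$ from a fixed finite set of pattern programs.*

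*Proof.* Reading $\bar x$ in groups of $K$ letters gives a word $\hat x$ over $\{0,1\}^\kappa$, where $\kappa=Kh|\mathrm{AP}|$. Apply Lemma 1 to an NBA for $\{\hat x\mid\bar x\in R_i\}$. The resulting sets $F_{ab}$ are computable from $i$, say by pattern programs $e_{ab}$.

Let $G(\underline i,\bar x,(u_{ab})_{a,b})$ hold iff $\hat x$ has a fair certificate $z$ with

$$u_{ab}=\mathit{enc}(\mathit{init}(e_{ab},i,z_{ab}))\quad\text{for all }a,b.$$

An NBA checks this by reading groups of $K$ letters and guessing one letter of $z$ per group. The numbers $e_{ab}$ are constants, and the counter track for $i$ is read off the numeral. The equivalence follows from Lemmas 1 and 2. ∎

The definition of $\kappa$ is not circular: the machine sees only three tracks of the certificate, so $K$ is fixed before $\kappa$.

Once $Y_1=U$, we may use *any enumerable relation as a guard* in the rules for later variables. We replace the guard $\bigcup_iR_i$ by $G$ and add the premises $u_{ab}\in Y_1$.

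## 4 Expressiveness of the Least Fixpoint Fragment

### 4.1 Least Fixpoints and HyperQPTL

A rule mentions a bounded number of system traces. We therefore begin with queries whose witnesses can be chosen independently. A *split query* consists of regular relations $R_0,\dots,R_m$, and its value on $S$ is

$$\{\bar x\in R_0\mid\text{for each }1\le j\le m\text{ there is }s\in S\text{ with }(\bar x,s)\in R_j\}.$$

**Lemma 4.** *For every computable sequence $(Q_i)$ of split queries of arity $l+1$, there is a fixpoint definition $D$ with $D(S)=\bigcup_iQ_i(S)$ for all $S\subseteq\Sigma^\omega$.*

*Proof.* Let $Q_i$ consist of $R_{i,0},\dots,R_{i,m_i}$, and write $\langle i,j,t\rangle:=1^i01^j0t$. Define $Y_1$ by (U) and add

$$\begin{aligned}
(\bar p,t)\in R_{i,0}\ &\Rightarrow\ \langle i,0,t\rangle\in Y_2,\\
\langle i,j,t\rangle\in Y_2,\ \ s\in\mathfrak S,\ \ j<m_i,\ \ (\bar p,t,s)\in R_{i,j+1}\ &\Rightarrow\ \langle i,j+1,t\rangle\in Y_2,\\
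\langle i,m_i,t\rangle\in Y_2\ &\Rightarrow\ t\in Y_3 .
\end{aligned}$$

For fixed $i$ and $j$, the tag delays $t$ by a constant, so each line describes an effectively regular relation between the traces involved. Taken over all $i$ and $j$, each line is thus one rule with an enumerable guard.

By induction on $j\le m_i$, we have $\langle i,j,t\rangle\in Y_2$ iff $(\bar p,t)\in R_{i,0}$ and $S$ contains witnesses for $R_{i,1},\dots,R_{i,j}$. Hence $Y_3$ is as required. ∎

**Theorem 1.** *Let $\Phi$ assign a relation of arity $l+1$ to every finite-state system over $\mathrm{AP}$. The following are equivalent.*

1. *There is a fixpoint definition $D$ over $\mathrm{AP}$ with $\Phi(\mathcal T)=D(\mathit{Traces}(\mathcal T))$ for all finite-state $\mathcal T$.*
2. *There is a computable sequence $(Q_i)$ of existential queries with $\Phi(\mathcal T)=\bigcup_iQ_i(\mathit{Traces}(\mathcal T))$ for all finite-state $\mathcal T$.*

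*In particular, on any fixed finite-state system, the values of fixpoint definitions are exactly the enumerable relations.*

*Proof.* (1 ⇒ 2) A trace belongs to $Y_k$ iff it has a finite derivation tree. The *shape* of such a tree records which rule is applied at each node. Fix a shape and disregard the premises $t\in\mathfrak S$. The valid assignments to the parameters and to the variables at all nodes form a regular relation. Project this relation to the parameters, the conclusion at the root, and the variables that range over $\mathfrak S$. This gives an existential query. Enumerating all shapes gives the sequence.

(2 ⇒ 1) Let $Q_i$ be given by $m_i$ and $R_i$. Enumerate all pairs of a number $i$ and an NBA for a relation $R'\subseteq R_i$ that relates each $\bar x$ to at most one $\bar s$. Both conditions on $R'$ are decidable. For each pair, form the split query whose $0$th relation is the domain of $R'$ and whose $j$th relation is the projection of $R'$ to $(\bar x,s_j)$.

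As $\bar x$ determines $\bar s$, the value of this split query on $S$ is

$$\{\bar x\mid\exists\bar s\in S^{m_i}.\ (\bar x,\bar s)\in R'\}\ \subseteq\ Q_i(S).$$

Now let $S$ be the trace set of a finite-state system. Then $\{(\bar x,\bar s)\in R_i\mid\bar s\in S^{m_i}\}$ is regular and has a regular uniformization $R'$. This $R'$ occurs in the enumeration, and its split query has value exactly $Q_i(S)$. The split queries therefore have the same union on $S$ as the $Q_i$. The enumeration does not depend on $S$, so Lemma 4 yields $D$.

For the last claim, note that $Q_i(S)$ is effectively regular when $S$ is regular, and that every regular relation is a query with $m=0$. ∎

Uniformization is the only step that uses the finite-state assumption. The assumption is necessary, as we prove in Appendix A.

**Proposition 1.** *There is a computable sequence of existential queries whose union is not defined by any one fixpoint definition on all finite sets of traces.*

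### 4.2 Least Fixpoints and Hypersafety

Call a formula of the fragment *universal* if all trace quantifiers outside its rules are universal. The specifications of common knowledge in [4, Sect. 3.3] are of this kind. Recall that a hypersafety property [8] is given by a family of *bad prefixes*, each a finite set of finite words. A set $S$ violates the property iff some bad prefix consists of prefixes of traces in $S$.

**Corollary 1.**

1. *A class of finite-state systems is definable by a universal formula iff there is a recursively enumerable family $\mathfrak B$ of finite sets of lassos such that the class consists of the systems whose trace sets include no member of $\mathfrak B$.*
2. *Every hypersafety property given by a recursively enumerable family of bad prefixes is defined by a universal formula, on all sets of traces.*

*Proof.* A universal formula is violated iff there are traces in the quantified sets that falsify its body. Replace each membership in a fixpoint by the union from Theorem 1 and distribute. We obtain a computable sequence of regular relations $R_i$, of arities $m_i$, such that a finite-state system with trace set $S$ violates the formula iff $R_i\cap S^{m_i}\ne\emptyset$ for some $i$. If this regular relation is nonempty, it contains a tuple of lassos. We can thus let $\mathfrak B$ consist of the sets of components of the lasso tuples in the $R_i$.

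Conversely, the conditions "$S$ contains the lassos $s_1,\dots,s_m$" and "$S$ contains extensions of the words $w_1,\dots,w_m$" are expressed by split queries of arity one. Take $R_0=\Sigma^\omega$, and $R_j=\Sigma^\omega\times\{s_j\}$ or $R_j=\Sigma^\omega\times w_j\Sigma^\omega$, respectively. Enumerate these queries, padding with empty queries, and apply Lemma 4. The resulting definition, followed by $\forall\pi\in Y_3.\,\mathit{false}$, is the required formula. ∎

For example, for every computable $g$, the fragment expresses the leakage bound "for all $n$, there are at most $g(n)$ different output sequences of length $n$". Violations of such a bound can require arbitrarily many traces.

### 4.3 Least Fixpoints and Common Knowledge

Common knowledge uses a very special rule, which is symmetric and only compares observations. We now determine how much of the general power this rule retains.

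Let $O\supseteq\mathrm{AP}$ be finite, so that $\Sigma\subseteq2^O$. A *two-agent system* is a finite-state system over two disjoint copies of $O$. Its traces are pairs $(v_1,v_2)$, and agent $a$ observes $v_a$. We write $t\approx t'$ if $t'$ lies in the common-knowledge set of $t$. That is, $t$ and $t'$ are joined by a finite chain of system traces in which neighbors agree on the observation of some agent.

The system *realizes* an equivalence relation $E$ on $\Sigma^\omega$ if $(x,x)$ is a system trace for every $x\in\Sigma^\omega$, and

$$(x,x)\approx(x',x')\quad\text{iff}\quad(x,x')\in E.$$

**Theorem 2.** *An equivalence relation on $\Sigma^\omega$ is realized by a two-agent system iff it is the union of a computable sequence of regular safety relations.*

*Proof.* In a two-agent system, the chains of length $i$ form a regular safety relation. Consider the pairs $(x,x')$ such that $(x,x)$ and $(x',x')$ are joined by such a chain. They form an effectively regular relation, which is a safety relation by compactness. The realized relation is the union over all $i$.

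Conversely, let $E=\bigcup_iE_i$. Identify $\Sigma^2$ with $\{0,1\}^\kappa$ and let $\Delta:=\{0,1\}^{2\kappa+4}$. Apply Lemma 1 to an NBA for $E_i$ with only accepting states, and lift the forbidden factors to $\Delta$. We obtain a pattern program $e$ such that $(x,x')\in E_i$ iff some certificate for $(x,x')$ avoids $F_e(i)$.

Choose $O$ large enough to identify the configuration alphabet of $\mathcal M_\Delta$ with a subset of $2^O\setminus\Sigma$. For a configuration $c$, let $(x_c,x'_c)$ be the pair on the first $\kappa$ tracks of its input. Consider the graph whose vertices are the traces in $\Sigma^\omega$ and the configurations, with the following edges:

1. $(v,v)$ for every vertex $v$;
2. $(c,\mathit{step}(c))$ whenever $c$ has a successor;
3. $(x_c,c)$ whenever $c=\mathit{init}(e,i,z)$ for some $i\in\mathbb N\cup\{\infty\}$ and some certificate $z$;
4. $(c,x'_c)$ whenever $c$ is accepting.

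The edges form a regular safety relation and are thus the traces of a two-agent system. Edges that agree on an observation share a vertex, and each edge $(v,v')$ gives a chain $(v,v),(v,v'),(v',v')$. Hence $(v,v)\approx(v',v')$ iff $v$ and $v'$ are connected in the underlying undirected graph.

If $(x,x')\in E$, an accepting computation connects $x$ to $x'$. For the converse, label each $x\in\Sigma^\omega$ by itself. Label a configuration $c$ by $x'_c$ if the machine accepts from $c$, and by $x_c$ otherwise. Edges of types 1 and 4 preserve labels. So do edges of type 2, because the machine is deterministic and never changes its input. An edge of type 3 can change the label only if the machine accepts, in which case $i<\infty$ and $(x_c,x'_c)\in E_i$. Connected vertices therefore have $E$-equivalent labels. ∎

For instance, every recursively enumerable equivalence relation on the traces $1^n0^\omega$, extended by equality, is realized.

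The set $U$ arises in the same way. Take the configurations of $\mathcal M$ and one new constant word $\bot$ as vertices, keep the edges of types 1 and 2, and join every accepting configuration to $\bot$. Then $\mathit{enc}(c)\in U$ iff $(c,c)\approx(\bot,\bot)$. Lemma 3 thus reduces every enumerable relation to one common-knowledge set of one fixed system.

### 4.4 Least Fixpoints and Asynchronous Hyperproperties

Theorem 1 also gives a test for inexpressibility: every tuple in the value of a definition must lie in a regular subset of that value. A *stuttering* of $t$ is a trace $t(0)^{n_0}t(1)^{n_1}\cdots$ with all $n_j\ge1$.

**Proposition 2.** *No fixpoint definition has the value $\{(t,t')\mid t'\text{ is a stuttering of }t\}$ on any finite-state system.*

*Proof.* The trace $t':=\prod_{n\ge1}1^{2^n}0^n$ is a stuttering of $t:=\prod_{n\ge1}10^n$. If the relation were enumerable, some NBA for a subrelation would accept $(t,t')$. An accepting run visits the same accepting state at some position $a$ and at arbitrarily large positions $b$. Repeating the segment $[a,b)$ forever gives an accepted pair $(t_b,t'_b)$.

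For large $b$, the trace $t_b$ contains $\lfloor\sqrt b\rfloor$ consecutive zeros. Before position $b$, the trace $t'$ has at most $\log_2b$ consecutive zeros, and its segment $[a,b)$ contains a one. So $t'_b$ has at most $2\log_2b$ consecutive zeros and is not a stuttering of $t_b$, a contradiction. ∎

The translation of asynchronous HyperLTL in [4, Sect. 4.2] identifies the stutterings of a trace with a least fixpoint. That fixpoint contains only traces obtained by finitely many insertions. On the system with the two traces $(01)^\omega$ and $(0011)^\omega$ over one output proposition, asynchronous observational determinism holds but its translation fails. By Proposition 2, no other choice of rules yields the intended relation. The proposition does not exclude translations of a different form.

## 5 Limits of Under- and Overapproximations

Fix a finite-state system and a definition $D$ without parameters. A *regular invariant* of $D$ is a tuple $(I_1,\dots,I_k)$ of regular sets that satisfies all rules. The *hull* of $D$ is the intersection of the sets $I_k$ over all regular invariants.

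Fixpoint iteration converges to the value of $D$. Any oracle that returns regular invariants, including the learner of [4], converges at best to the hull. These two limits are constrained only by inclusion and enumerability.

**Theorem 3.** *Fix a finite-state system and sets $L,H\subseteq\Sigma^\omega$. Some parameter-free fixpoint definition has value $L$ and hull $H$ iff $L\subseteq H$ and both $L$ and $\Sigma^\omega\setminus H$ are enumerable.*

*Proof.* The value is enumerable by Theorem 1 and is contained in every $I_k$. We can decide whether a tuple of NBAs is an invariant, so the complement of the hull is enumerable as well.

For the converse, write $L=\bigcup_iL_i$ and $H=\bigcap_iC_i$ with computable sequences of regular sets.

*A test that no invariant excludes.* By the recursion theorem, we can define a pattern program $e^*$ in terms of the traces $g_n:=\mathit{enc}(\mathit{init}(e^*,n,z_0))$, where $z_0$ is the all-zero input. An NBA for $\{g_n\mid n\in\mathbb N\}$ is computable from $e^*$. On input $i$, the program checks whether one of the first $i$ NBAs accepts a set that satisfies (U) and contains no $g_n$. If so, it outputs $\emptyset$. Otherwise, it outputs all words of length one.

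If such a set existed, then $g_i\in U$ for all large $i$. This is impossible, because every set that satisfies (U) includes $U$. We conclude:

$(*)$ No $g_n$ belongs to $U$, but every regular set that satisfies (U) contains some $g_n$.

*The definition.* Write $\langle i,t\rangle:=1^{Ki}0t$. Let $G_C$ and $G_L$ be the relations of Lemma 3 for the sequences $(1^{Ki}0\,C_i)$ and $(1^{Ki}0\,L_i)$. Define $Y_1$ by (U) and add these rules:

1. $\Rightarrow\ \langle0,t\rangle\in Y_2$.
2. $\langle i,t\rangle\in Y_2,\ \ \bar u\text{ in }Y_1,\ \ G_C(\underline i,\langle i,t\rangle,\bar u)\ \Rightarrow\ \langle i+1,t\rangle\in Y_2$.
3. $\langle i,t\rangle\in Y_2,\ \ \bar u\text{ in }Y_1,\ \ G_L(\underline i,\langle i,t\rangle,\bar u)\ \Rightarrow\ \langle i,t\rangle\in Y_3$.
4. $\langle i,t\rangle\in Y_2,\ \ g_i\in Y_1\ \Rightarrow\ \langle i,t\rangle\in Y_3$.
5. $1v\in Y_3\ \Rightarrow\ v\in Y_3$.
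6. $0t\in Y_3\ \Rightarrow\ t\in Y_4$.

All guards are regular. Rules 2–4 never use the untagged trace $t$, and $\langle i+1,t\rangle=1^K\langle i,t\rangle$. An NBA can check that $\langle i,t\rangle$, $\underline i$, and $g_i$ carry the same number $i$.

*The value is $L$.* In the least solution, $\langle i,t\rangle\in Y_2$ iff $t\in C_j$ for all $j<i$. For $t\in H$, and hence for $t\in L$, this holds for every $i$. By $(*)$, rule 4 never applies. Rules 3, 5, and 6 therefore give $Y_4=L$.

*The hull includes $H$.* Let $t\in H$ and take any regular invariant. Then $I_2$ contains $\langle i,t\rangle$ for all $i$, and $I_1$ contains some $g_i$ by $(*)$. Rules 4–6 force $t\in I_4$.

*The hull is included in $H$.* For each $N$, we construct a regular invariant with $I_4=C_N$. Consider the computations from $\mathit{init}(e,i,z)$, where $i\le N$, $z$ is arbitrary, and $e$ is $e^*$ or one of the finitely many programs used by $G_C$ and $G_L$. Let $B$ be the set of configurations on those computations that do not accept.

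By Lemma 2, these computations have bounded length, so $B$ is regular. It is closed under $\mathit{step}$ and contains no accepting configuration. Hence $I_1:=\Sigma^\omega\setminus\mathit{enc}(B)$ satisfies (U). It also agrees with $U$ on every trace that rules 2–4 look up in $Y_1$ for $i\le N$. Set

$$I_2:=\{\langle i,t\rangle\mid i\le N\text{ or }t\in C_N\},\qquad I_3:=1^*0\,C_N,\qquad I_4:=C_N.$$

Rules 1, 5, and 6 hold by construction. For $i>N$, the premise $\langle i,t\rangle\in I_2$ implies $t\in C_N$, so rules 2–4 hold. Now let $i\le N$. Rule 2 is immediate for $i<N$, and for $i=N$ its premises imply $t\in C_N$. The premises of rule 3 imply $t\in L_i\subseteq C_N$. Rule 4 does not apply, as $g_i\notin I_1$. ∎

In particular, a set has a parameter-free definition on which both approximations can converge to it iff the set and its complement are enumerable. The choice of rules matters: every enumerable set, even the empty one, also has a definition whose hull is all of $\Sigma^\omega$.

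## 6 Related Work

The logic, its least fixpoint fragment, and both approximation methods are due to Beutner et al. [4]. Frenkel, Regaud, and Zimmermann [12] determine the complexity of satisfiability and model checking. Finkbeiner, Frenkel, and Rohde [11] study model checking on tree-shaped and acyclic systems. These works classify decision problems. To our knowledge, the relations that the fixpoints define have not been characterized before.

*Programs over Structures.* The unfolding in the first direction of Theorem 1 is standard and goes back to Engeler [10]. Converses are classical in settings where tuples can be coded as single elements, as in Moschovakis's abstract computability [18]. That route is unavailable here, since pairing functions have no ω-automatic presentation [1]. The use of monotone circuit bounds against Horn rules, in Proposition 1, follows Afrati, Cosmadakis, and Yannakakis [2].

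*Automata and Topology.* Writing one state per block of a word is an idea of Thomas [21]. Crespi Reghizzi and San Pietro [9] use such a coding to obtain every regular language from a strictly locally testable one over an alphabet of twice the size. Lemma 1 adapts the idea so that each constraint reads only three tracks, which removes the need for auxiliary propositions. The enumerable sets are the effectively open sets of the Büchi topology, and the unions in Theorem 2 are those of the automatic topology. Both topologies are studied in [19, 6].

*Common Knowledge.* Undecidability of model checking common knowledge under perfect recall is well known [16]. Closest to Theorem 2 is a result of Green [13], who embeds every analytic equivalence relation on Baire space into the transitive closure of the union of two closed equivalence relations. Theorem 2 gives the exact answer for finite-state systems, in the spirit of Higman's embedding theorem for groups [14]. Its proof uses the familiar fact that a deterministic computation graph can be made undirected without changing acceptance [15].

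## 7 Conclusion

On finite-state systems, the closure rules of Hyper²LTL define every computable union of existential HyperQPTL queries and nothing else. This gives a way to establish expressibility without designing rules, and a way to refute it by pumping. The same construction determines which equivalence relations arise from two-agent common knowledge, and how far regular invariants can remain from a parameter-free fixpoint. On infinite-state systems, the rules are strictly weaker than computable unions of queries. An exact characterization for that setting remains open.

## A Additional Material for Section 4.1

**Proposition 1.** *There is a computable sequence of existential queries whose union is not defined by any one fixpoint definition on all finite sets of traces.*

*Proof.* We use the following bound of Alon and Boppana [3], which sharpens one of Razborov. For fixed $m\ge3$, monotone circuits that detect an $m$-clique in graphs with $N$ vertices have size $\Omega(N^m/(\log N)^m)$.

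*The queries.* Let $V:=\{00,11\}^\omega$. For $1\le a<b\le m$ and $v,v'\in V$, define

$$\mathit{edge}^m_{ab}(v,v'):=1^m01^a01^b0\ v(0)\,v'(1)\,v(2)\,v'(3)\cdots.$$

This trace determines $m,a,b,v$, and $v'$. For fixed $m,a,b$, the map has a regular graph. For $m\ge3$, let $Q_m(S):=\Sigma^\omega$ if there is $\bar v\in V^m$ such that $S$ contains all traces $\mathit{edge}^m_{ab}(v_a,v_b)$, and let $Q_m(S):=\emptyset$ otherwise. These form a computable sequence of existential queries.

Suppose that $D(S)=\bigcup_mQ_m(S)$ for all finite $S$. Let $n\ge1$ bound the number of trace variables in a rule of $D$, and fix $m>2n|\mathrm{AP}|$.

*One shape for many cliques.* For every $\bar v\in V^m$, some trace in $Y_k$ has a derivation from the edges of $\bar v$. Annotate the shape of this derivation by recording, for each variable over $\mathfrak S$, the pair $(a,b)$ of the edge assigned to it.

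For each annotated shape, the pairs of a tuple $\bar v$ and a valid assignment to all variables of the tree form a regular relation. The countably many projections to $\bar v$ are measurable and cover $V^m$. One of them thus has measure $\delta>0$ under the uniform distribution. Fix this shape and an NBA with $c$ states for its relation.

Let $N:=2^\ell$ and $V_\ell:=\{00,11\}^\ell$. At least $\delta N^m$ tuples in $V_\ell^m$ extend to a tuple in the projection. For each of them, choose an accepted word and an accepting run. At least $\delta N^m/c$ of these runs are in the same state after $2\ell$ letters. Call their tuples *good*, and replace the remainders of their words by one common accepted remainder. Let $\rho_a$ be the remainder of $v_a$.

All traces in the resulting derivations lie in a set $Z$ of size $O(|\Sigma|^{2\ell})=O(N^{2|\mathrm{AP}|})$. The constants depend on the shape but not on $\ell$.

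*A small circuit.* Identify an $m$-partite graph whose parts are copies of $V_\ell$ with the finite set of traces $\mathit{edge}^m_{ab}(u\rho_a,u'\rho_b)$ for its edges. Instantiate the rules of $D$ over $Z$, unroll them to the height of the fixed shape, and test whether $Y_k$ is nonempty. This is a monotone circuit of size $O(|Z|^n)$ whose inputs are the possible edges. It accepts every graph that contains a good clique. By the assumption on $D$, it accepts only graphs that contain an $m$-clique.

Independent random permutations of the $m$ parts send any given tuple to a good one with probability at least $\delta/c$. By a union bound, $O(\log N)$ such choices suffice to cover all $N^m$ tuples. The disjunction of the permuted circuits therefore detects $m$-cliques in $m$-partite graphs.

An ordinary graph on $N$ vertices reduces to this case by taking $m$ copies of its vertex set and joining copies of adjacent vertices in different parts. We obtain monotone circuits of size $O(N^{2n|\mathrm{AP}|}\log N)$ for $m$-clique. Since $m>2n|\mathrm{AP}|$, this contradicts the lower bound. ∎
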